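# Bayesian Optimization under Arbitrarily Steep Input Warps: One Dimension Is the Hardest

Claude

*Autonomous unpublished manuscript*

## Abstract

Input warping models an objective as a stationary Gaussian process (GP) composed with unknown monotone maps of its coordinates. A steep map can squeeze all useful variation into a sliver of the domain, and existing regret bounds grow polynomially with the number $N$ of candidate maps. We determine the price of an unknown warp when the latent function is drawn from a Matérn prior with $\nu>2$ and the warp is worst-case. In every dimension $D\ge2$, the optimal expected regret is $\tilde\Theta(\sqrt{T\log N})$, with no smoothness or slope condition on the library. Over all $L$-Lipschitz warps it is $\tilde\Theta(\sqrt{T\log L})$. Both rates hold for $N,L$ up to $\exp(T^{1/7})$. One dimension is polynomially harder: for $L=T$, the optimal regret there is $\tilde\Theta(T^{3/4})$. The reason is that a compressed interval can hide between two nearly equal function values, and only a second coordinate exposes it cheaply.

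## 1 Introduction

Bayesian optimization (BO) uses a statistical model to choose a small number of costly evaluations. Stationary models do poorly when the objective varies mostly in a small part of its domain. Snoek et al. (2014) therefore model it as $f=g\circ w$, where $g$ is a stationary GP and $w$ applies an unknown distribution function to each coordinate.

Ketabati Augustinsson and Bridges (2026) give a regret guarantee for learning $w$ online. Their method, FLIWBO, selects from $N$ uniformly smooth warps. Its bound contains a factor $\sqrt N$ and a constant that depends on derivatives of the warps and their inverses. Yet their experiments favor extreme warps, such as Beta distribution functions with a shape parameter near 30. This raises a question: *if the objective really is a warped GP sample, how much does it cost that the warp is both unknown and very steep?*

A compressed region usually leaves a trace, because the objective takes different values on its two sides. Bisection can then find it in a number of steps logarithmic in its inverse width. The obstacle is that the two values may nearly coincide. We call this a *fence*, after that paper's Confidence-Fence benchmark, whose initial observations bracket an unseen peak. We make three contributions.

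**Method.** Anchor-and-Bisect BO (ABBO) uses a few parallel lines of the objective to measure latent distance. It needs only a grid that resolves the library.

**Theory.** For $D\ge2$, ABBO has regret $\tilde O(\sqrt{T\log N})$ for any $N\le\exp(T^{1/7})$ coordinate-wise warps. For $D=1$, it has regret $\tilde O(T^{3/4}\log N)$. The same bounds hold over all $L$-Lipschitz warps, with $L$ in place of $N$.

**Optimality.** We prove a matching lower bound for $D\ge2$. We also prove that fences force the exponent $3/4$ on every policy when $D=1$ and $L\ge 8T^{3/4}$.

## 2 Related Work

We know of no earlier regret bound that is logarithmic in the size or steepness of an unrestricted coordinate-wise library, or of an earlier separation between $D=1$ and $D\ge2$ of this kind.

**Finite families of priors.** A warp library is a family of GP priors. For an arbitrary true prior among $N$, Ziomek, Adachi and Osborne (2025) obtain $\tilde O(\sqrt{NT\gamma_T})$, where $\gamma_T$ is the maximum information gain. This is the closest result in our setting. The Thompson sampling bound of Sandberg and Haghir Chehreghani (2025) contains a term of order $N\sqrt T$. FLIWBO instead assumes a bounded reproducing kernel Hilbert space (RKHS) norm; Remark 13 explains why we work with the prior.

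**Known geometry.** With a known, sufficiently smooth kernel, regret $\tilde O(\sqrt T)$ is attainable with high probability, including in one dimension (Scarlett 2018; Iwazaki 2025). Our zooming stage follows the branch-and-bound approach of de Freitas, Smola and Zoghi (2012) and Scarlett (2018), with successive elimination (Even-Dar, Mannor and Mansour 2006).

**Learning geometry.** Picheny, Vakili and Artemev (2019) use only the ordering of inputs and outputs, and bound regret in the warped space. Wasilkowski and Gao (1992) locate singularities of random functions adaptively, and Karp and Kleinberg (2007) study noisy bisection. Lemma 2 is a quantitative form of embedding by generic observations (Sauer, Yorke and Casdagli 1991), proved using local nondeterminism (Berman 1973). Our one-dimensional lower bound uses the random distribution functions of Dubins and Freedman (1967) and a Hellinger argument in the manner of Kakutani (1948).

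## 3 ABBO Method & Convergence

Let $\mathcal X=[0,1]^D$ and $g\sim\mathrm{GP}(0,k_0)$, where $k_0$ is an isotropic Matérn kernel with $\nu>2$. A *warp* is a map $w(x)=(w_1(x_1),\dots,w_D(x_D))$ whose components are continuous and nondecreasing, with $w_j(0)=0$ and $w_j(1)=1$.

The objective is $f=g\circ w$. A policy chooses $x_t$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. It knows the horizon $T$ and a library $\mathcal W$ containing $w$. Define

$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad \mathcal R_T(\mathcal W)=\inf_{\text{policy}}\ \sup_{w\in\mathcal W}\mathbb E R_T .$$

The expectation includes $g$, so $w$ cannot depend on $g$.

Constants $c,C>0$ depend only on $D,k_0,\sigma$ and may change between lines. We assume that $T$ exceeds such a constant. We write $\ell=\lceil\log T\rceil$, and tildes hide only powers of $\ell$. Proofs are in the appendices.

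**Library depth.** A library has *depth* $K$ if each coordinate has a grid of $2^K$ intervals on each of which every library warp increases by at most $1/T$.

- The class $\mathcal W_L$ of warps with $L$-Lipschitz components has depth $\lceil\log_2(LT)\rceil$: use a uniform grid.
- Any $N$ warps have depth $\lceil\log_2(NT)\rceil$: pool one preimage of each $i/T$ under each warp, and add points if needed.

Repeatedly halving the range of grid indices gives a binary tree of intervals, called *nodes*. The *latent length* of $I=[x,x']$ in coordinate $j$ is $h_I=w_j(x')-w_j(x)$. These lengths do not depend on $g$, and they sum to one at each depth.

### 3.1 Measuring latent distance

Give coordinate $j$ the partner $j'=2$ if $j=1$, and $j'=1$ otherwise. Set

$$g_j(z,b)=g(ze_j+be_{j'}),\qquad f_j(x,a)=f(xe_j+ae_{j'})=g_j\big(w_j(x),w_{j'}(a)\big).$$

For $D=1$, the second argument is ignored. Let $m=\lceil\nu+D/2\rceil$.

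**Lemma 1 (Small slopes are rare).** Fix $j$ and $z\ne z'$, and let $d(b)=(g_j(z',b)-g_j(z,b))/(z'-z)$. If $D\ge2$ and $b_1,\dots,b_p\in[0,1]$ are pairwise at least $\omega\in(0,1]$ apart, then

$$\mathbb P\big(\max_i|d(b_i)|\le t\big)\le(Ct\omega^{-m})^p .$$

For $D=1$, this holds with $p=\omega=1$.

The following parameters all lie between $\ell^{-C}$ and $\ell^C$:

$$\Delta=\ell^{-m-1},\quad\theta=\frac{\Delta}{10\ell},\quad s=(\theta/\ell)^{m+1},\quad\rho=s/\ell,\quad r=\lceil2\theta/\rho\rceil .$$

Let $\|\cdot\|_{C^k}$ be the largest supremum norm of a partial derivative of order at most $k$.

**Lemma 2 (Separated lines measure distance).** With probability at least $1-T^{-2}$, (i) holds and, if $D\ge2$, so do (ii) and (iii) for every $j$.

- (i) $\|g\|_{C^2}\le\ell$.
- (ii) The range of $g_j(\cdot,0)$ has length at least $\Delta$.
- (iii) For every set $B\subset[0,1]$ of $r$ points pairwise at least $\rho$ apart, and all $z,z'$,

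$$\tfrac s2|z-z'|\le\max_{b\in B}|g_j(z,b)-g_j(z',b)|\le\ell|z-z'| .$$

Uniformity in $B$ allows the policy to choose its lines from the data.

### 3.2 The ABBO policy and the fence obstacle

To *measure* a value to accuracy $\beta$, the policy averages $\lceil10\sigma^2\ell/\beta^2\rceil$ fresh queries. It halts as soon as it has made $T$ queries. Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold and every completed measurement meets its accuracy.

The *jump* of a node $[x,x']$ in coordinate $j$ is $\max_{a\in\{0,1\}}|f_j(x',a)-f_j(x,a)|$.

**Split$(j,\delta)$.** Start at the root. At each visited node, measure the values defining its jump to accuracy $\delta/4$. If the measured jump exceeds $\delta$ and the depth is below $K$, visit both children. Otherwise call the node terminal. Return the endpoints of the terminal nodes with their latest measured values.

**Lemma 3 (Splitting and fences).** Let $\delta\le1$. On $\mathcal E$, Split$(j,\delta)$ uses at most $CK\ell^2\delta^{-3}$ queries, and each terminal node has $h_I\le1/T$ or jump at most $2\delta$. For any fixed node with $h_I>0$,

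$$\mathbb P(\text{jump}\le2\delta)\le(C\delta/h_I)^{\min\{D,2\}} .$$

A fence is a node with large latent length and small jump. When $D\ge2$, Split need only find sets $A_1,A_2$ of well-separated *anchors*. After that, no fence can hide from the distance

$$\operatorname{dist}_j(x,x')=\max_{a\in A_{j'}}|f_j(x,a)-f_j(x',a)| .$$

**Cut$(I,h)$.** Let $x$ be the left end of a grid interval $I$ in coordinate $j$. Call $x'$ *far* if $\operatorname{dist}_j(x,x')$, measured to accuracy $sh/16$, exceeds $sh/8$. Otherwise call it *near*; $x$ itself is near. While the right end of $I$ is far, bisect over grid indices to find a near point immediately followed by a far point $x^+$. Output the piece $[x,x^+]$ and set $x\leftarrow x^+$. At the end, attach the remainder to the last piece, or output $I$ if there is no piece.

**Algorithm 1 (ABBO).** If $D=1$, run Split$(1,T^{-1/4})$ and then play the endpoint with the largest measured value. If $D\ge2$, proceed as follows.

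1. **Anchor.** For $j=1,2$, run Split$(j,\delta)$ with $\delta=s,s/2,\dots$. Stop when a run returns $r$ endpoints whose measured values of $f_j(\cdot,0)$ are pairwise at least $2s$ apart. These form $A_j$.
2. **Zoom.** Make $\mathcal X$ the only active box. For $h=1/2,1/4,\dots$, through the first $h$ with $h^4\le K/T$:
   - Apply Cut$(\cdot,h)$ to each side of each active box. Products of the pieces are the new boxes, and all their vertices are candidates.
   - For $\beta=D\ell,D\ell/2,\dots,D\ell h^2$, measure every candidate to accuracy $\beta$. Drop those more than $3\beta$ below the best measured value.
   - Keep active exactly the new boxes that have a surviving vertex.
3. **Commit.** Play a surviving vertex for all remaining rounds.

### 3.3 ABBO cumulative regret

In the next three lemmas, $D\ge2$ and $K\le T$.

**Lemma 4 (Anchors).** The expected regret incurred on $\mathcal E$ in step 1 is at most $\ell^CT^{1/3}K^{5/3}$. On $\mathcal E$, once that step ends, all $j,x,x'$ satisfy

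$$\tfrac s2|w_j(x)-w_j(x')|\le\operatorname{dist}_j(x,x')\le\ell|w_j(x)-w_j(x')| .\tag{1}$$

**Lemma 5 (Cutting).** Suppose $h\ge8/T$ and $h_I\in[\rho h/8,2h]$. On $\mathcal E$, Cut$(I,h)$ uses at most $\ell^CK/h^2$ queries. It returns at most $32/\rho$ pieces, each of latent length in $[\rho h/16,h]$.

**Lemma 6 (Zooming).** The expected regret incurred on $\mathcal E$ in phase $h$ is at most $\ell^CK/h^2$. On $\mathcal E$, every vertex surviving that phase is $6D\ell h^2$-optimal.

**Theorem 7 (Regret of ABBO).** For every library of depth $K$ and every warp in it,

$$\mathbb E R_T\le\begin{cases}C\ell^3K\,T^{3/4},&D=1,\\[2pt] \ell^C\big(\sqrt{TK}+T^{1/3}K^{5/3}\big),&D\ge2.\end{cases}$$

The term $T^{1/3}K^{5/3}$ is at most $\sqrt{TK}$ when $K\le T^{1/7}$.

**What the library costs.** The library enters only through the number $K$ of bisection steps. For example, the theorem covers every finite library of Beta distribution functions on the full interval, with constants independent of their shape parameters.

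## 4 Lower-Bound Design

Both constructions use *staircases*. Divide $[0,1]$ into $M$ equal blocks, and each block into $n$ equal half-open slots. Take levels $v_0\le\dots\le v_M$ and slot indices $S\in\{1,\dots,n\}^M$. On block $i$, the function $\mathrm{St}(v,S)$ equals $v_{i-1}$ before slot $S_i$, rises linearly across that slot, and equals $v_i$ afterwards. If $v_0=0$ and $v_M=1$, it is a warp with Lipschitz constant $Mn\max_i(v_i-v_{i-1})$.

### 4.1 Locating the slot that contains the maximizer

**Theorem 8 (Logarithmic cost).** For every $D\ge1$ and $16\le n\le e^T$, some library $\mathcal W\subset\mathcal W_{2n}$ of size at most $2n$ has $\mathcal R_T(\mathcal W)\ge c\sqrt{T\log n}$.

### 4.2 Hiding a fence among ordinary steps

Let $D=1$. A staircase with $M$ steps of height about $1/M$ takes about $M^3$ queries to inspect. A fence resembling one such step occurs with probability about $1/M$, and missing it costs about $T$. Balancing $M^3$ against $T/M$ suggests the rate $T^{3/4}$.

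To prove this, we must stop the neighboring steps from revealing the fence, for instance through a change of slope. We therefore randomize the levels at every scale.

Let $M$ be the power of two in $[T^{1/4},2T^{1/4})$, and let $n=M^2$. Define a law $Q$ on $0=u_0<\dots<u_M=1$ as follows. Start with $\{0,1\}$. In generation $q=1,\dots,\log_2M$, insert one point into each current interval, at an independent relative position with density

$$p_q(t)=\frac1{a_q}\cos^2\!\Big(\frac{\pi(t-1/2)}{2a_q}\Big)\mathbf 1\{|t-\tfrac12|\le a_q\},\qquad a_q=\frac1{10q^2}.$$

Since $\sum_q2a_q<1/3$, all intervals after generation $q$ have lengths in $[2^{-q-1},2^{1-q}]$.

**Lemma 9 (Random levels mask curvature and a kink).** Let $\Phi:[0,1]\to\mathbb R$ be increasing and bi-Lipschitz. Let $W$ be an interval of length at most $1/M$, and let $\epsilon,\kappa\ge0$ satisfy $\epsilon+\kappa\le1$. Suppose that on every interval $J$, the essential oscillation of $\log\Phi'$ is at most

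$$\Omega_J=\epsilon|J|+\kappa\mathbf 1\{J\cap W\neq\emptyset\}.$$

For $u\sim Q$, the laws of $(\Phi(u_i))_i$ and $(\Phi(0)+(\Phi(1)-\Phi(0))u_i)_i$ are within $C(\epsilon+\kappa\ell^{7/2})$ in total variation.

Fix a policy and $\eta\in(0,1/100]$. The *reference experiment* $\bar P$ independently draws $u\sim Q$, uniform slots $S$, and a uniform point

$$(v_0,v_M,\lambda)\in(0,1,\tfrac12)+[-\eta,\eta]^3 .$$

It sets $v_i=v_0+(v_M-v_0)u_i$ and runs the policy on the objective $\mathrm{St}(v,S)$. The level $\lambda$ does not affect the observations. It marks the block $i^*$ with $v_{i^*-1}<\lambda\le v_{i^*}$. For $c_0>0$, define two events:

- $\mathsf{Search}$: at least $c_0^2M^3$ queries satisfy $\mathrm{St}(v,S)(x_t)\le2/3$.
- $\mathsf{Miss}$: slot $S_{i^*}$ of block $i^*$ is never queried.

**Lemma 10 (Search or miss).** There is $c_0=c_0(\eta,\sigma)>0$ such that, for large $T$, every policy has $\bar P(\mathsf{Search}\cup\mathsf{Miss})\ge0.9$.

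The true model approximates this experiment in two ways. With constant probability there is no fence, and searching is wasteful. With probability $\tilde\Omega(1/M)$, the marked slot hides a high peak.

**Theorem 11 (The cost of fences).** If $D=1$ and $L\ge8T^{3/4}$, then $\mathcal R_T(\mathcal W_L)\ge c\,T^{3/4}\ell^{-12}$.

## 5 Results and Discussion

Theorems 7, 8 and 11 give the following rates.

**Corollary 12 (Optimal regret).** If $D\ge2$ and $32\le N,L\le\exp(T^{1/7})$, then

$$\sup_{|\mathcal W|\le N}\mathcal R_T(\mathcal W)=\tilde\Theta\big(\sqrt{T\log N}\big),\qquad\mathcal R_T(\mathcal W_L)=\tilde\Theta\big(\sqrt{T\log L}\big).$$

If $D=1$ and $8T^{3/4}\le L\le T^{O(1)}$, then $\mathcal R_T(\mathcal W_L)=\tilde\Theta(T^{3/4})$.

**Remark 13 (An RKHS bound cannot replace the prior).** Let $g$ be a fixed smooth bump of height one, supported in the open cube. Warp each coordinate by a one-block staircase with $n$ slots. The resulting $N=n^D$ objectives have disjoint supports. Until a policy queries the true support, its observations are those of the zero objective. Its first $\lfloor N/2\rfloor$ queries therefore miss a uniformly chosen support with probability at least $1/2$. Its worst-case regret is thus at least $\frac12\min\{T,\lfloor N/2\rfloor\}$.

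**Limitations.** The constants and logarithmic powers are large, so the results concern rates and make no claim about practical performance. They do not show that FLIWBO attains these rates. Theorem 11 uses a rich family of warps, and it does not determine the one-dimensional rate for libraries of size polynomial in $T$.

## 6 Conclusion

Under the warped Matérn model in two or more dimensions, library size and steepness enter the optimal regret only through the square root of their logarithm. Parallel lines of the objective supply the latent metric that the policy lacks. On a single line, a compressed peak can pass for an ordinary step, and the optimal exponent rises from $1/2$ to $3/4$. Rougher priors and the exact logarithmic factors remain open.

## Appendix A: Properties of the Prior

We use two standard facts.

**(G1)** For $\nu>2$, the paths of $g$ are $C^2$ (Da Costa et al. 2023). Thus $g$ is a centered Gaussian element of $C^2(\mathcal X)$, and Fernique's theorem gives $\mathbb P(\|g\|_{C^2}>t)\le Ce^{-ct^2}$ (Bogachev 1998).

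**(G2)** The RKHS $\mathcal H$ of $k_0$ on $\mathcal X$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm (Kanagawa et al. 2018). Hence every smooth $\phi$ has $\|\phi\|_{\mathcal H}\le C\|\phi\|_{C^m}$. The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (Bogachev 1998). So every $C^2$-ball about a smooth function has positive probability.

By a *functional* we mean a finite linear combination of values and first derivatives. From (G2) we obtain a third fact.

**(G3)** Suppose a smooth $\phi$ satisfies $\Lambda_0\phi=1$ and $\Lambda_1\phi=\dots=\Lambda_p\phi=0$ for functionals $\Lambda_i$. Then the conditional density of $\Lambda_0g$ given $\Lambda_1g,\dots,\Lambda_pg$ is at most $C\|\phi\|_{C^m}$. Indeed, every residual $\Lambda=\Lambda_0-\sum_{i\ge1} c_i\Lambda_i$ has $\operatorname{Var}(\Lambda g)=\|\Lambda\|_{\mathcal H^*}^2\ge\|\phi\|_{\mathcal H}^{-2}$.

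**Proof of Lemma 1.** Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. The function $\phi(\zeta)=\zeta_j\psi((\zeta_{j'}-b_i)/\omega)$ has divided difference one at height $b_i$ and zero at the other heights. It also has $\|\phi\|_{C^m}\le C\omega^{-m}$. Apply (G3) successively to $d(b_1),\dots,d(b_p)$. For $D=1$, take $\phi(\zeta)=\zeta$. ∎

**Proof of Lemma 2.** By (G1), (i) fails with probability at most $Ce^{-c\ell^2}$.

For (ii), apply (G3) with bumps of width $1/\ell$ to the values $g_j(i/\ell,0)$, $i=0,\dots,\ell$. They all lie within $\Delta$ of the first with probability at most $(C\Delta\ell^m)^\ell=(C/\ell)^\ell$.

For (iii), first fix $z\ne z'$. Let $Y=\{b\in[0,1]:|d(b)|\le2s\}$ and $\omega=\theta/(4\ell)$. Consider the tuples in $Y^\ell$ whose entries are pairwise at least $\omega$ apart. If $|Y|\ge\theta$, they have volume at least $(\theta-2\omega\ell)^\ell=(\theta/2)^\ell$. By Lemma 1, their expected volume is at most $(Cs\omega^{-m})^\ell$. Markov's inequality gives

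$$\mathbb P(|Y|\ge\theta)\le(Cs\omega^{-m}/\theta)^\ell\le(C/\ell)^\ell .$$

Under (i), $d(b)=\int_0^1\partial_zg_j(z+t(z'-z),b)\,dt$ is $\ell$-Lipschitz in $b$. It is also $\ell$-Lipschitz in $(z,z')$ for the supremum norm. Take a union bound over $j$ and a $\rho$-net of at most $C\rho^{-2}$ off-diagonal pairs. Since $\ell\rho=s$, we obtain $|\{b:|d(b)|\le s\}|<\theta$ for all pairs simultaneously.

The $\rho/2$-neighborhoods of the points of any admissible $B$ cover length at least $r\rho/2\ge\theta$ in $[0,1]$. One of them therefore contains a point with $|d|>s$, and its center has $|d|\ge s/2$. This is the lower inequality in (iii). The upper inequality follows from (i).

The total failure probability is at most $Ce^{-c\ell^2}+C\rho^{-2}(C/\ell)^\ell\le T^{-2}$. ∎

**Lemma 14 (Components of the prior).** Let $g_*$ be smooth. Let $\Lambda=(\Lambda_1,\dots,\Lambda_p)$ be functionals that are linearly independent on smooth functions. For each $\epsilon>0$, there are $\eta,c_*>0$ with the following property. For every box $B\subset\Lambda g_*+[-\eta,\eta]^p$ of positive volume, there is a probability measure $\mu$ such that

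- $\mathrm{Law}(g)\ge c_*|B|\,\mu$, and
- under $\mu$, $\|g-g_*\|_{C^2}\le\epsilon$ and $\Lambda g$ is uniform on $B$.

*Proof.* By (G3), $\Lambda g$ has a nondegenerate Gaussian density. Gaussian regression gives $g=\Pi g+\sum_i(\Lambda_ig)\psi_i$, where $\psi_i\in C^2$, the map $\Pi$ is bounded on $C^2$, and $\Pi g$ is independent of $\Lambda g$. By (G2), the event $\|\Pi g-\Pi g_*\|_{C^2}\le\epsilon/2$ has positive probability.

Choose $\eta$ with $\eta\sum_i\|\psi_i\|_{C^2}\le\epsilon/2$. Under $\mu$, condition $\Pi g$ on that event and draw $\Lambda g$ independently and uniformly from $B$. The density of $\Lambda g$ is bounded below on $\Lambda g_*+[-\eta,\eta]^p$, which gives the domination. ∎

## Appendix B: Regret of ABBO

At most $T$ measurements are started, and each fails with probability at most $2e^{-5\ell}$. Hence $\mathbb P(\mathcal E^c)\le2T^{-2}$. Since $R_T\le2T\|g\|_\infty$, Cauchy–Schwarz gives

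$$\mathbb E[R_T\mathbf 1_{\mathcal E^c}]\le C.\tag{2}$$

On $\mathcal E$, every query has regret at most $2\ell$. Also, on any latent box with sides at most $h$,

$$\max_{\text{box}}g\le\max_{\text{vertices}}g+D\ell h^2/8.\tag{3}$$

This follows by applying the error bound for linear interpolation to one coordinate at a time.

**Proof of Lemma 3.** On $\mathcal E$, measured jumps have error at most $\delta/2$. A node that is split has jump above $\delta/2$, and hence $h_I\ge\delta/(2\ell)$. So at most $2\ell/\delta$ nodes are split at each depth, and at most $1+4K\ell/\delta$ nodes are visited. Each visit costs at most $C\ell/\delta^2$ queries.

A terminal node has depth $K$ or jump at most $3\delta/2$. The probability bound is Lemma 1 with $\omega=1$, at the heights $w_{j'}(0)=0$ and $w_{j'}(1)=1$ when $D\ge2$. ∎

**Proof of Lemma 4.** Work on $\mathcal E$. The true values at the anchors differ pairwise by at least $s$. Their latent positions therefore differ by at least $s/\ell=\rho$, and Lemma 2(iii) gives (1).

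We claim that a completed run succeeds if all its terminal nodes have latent length at most $\rho$. In that case, every value in the range of $g_j(\cdot,0)$ is within $\ell\rho+s/4=5s/4$ of a measured endpoint value. Since $5s(r-1)\le10\theta\ell=\Delta$, the range contains $r$ levels spaced $5s$ apart. The corresponding measured values are pairwise at least $2s$ apart, which proves the claim.

As $1/T\le\rho$, the run at $\delta$ can thus fail on $\mathcal E$ only if some node with $h_I>\rho$ has jump at most $2\delta$. There are at most $(K+1)/\rho$ nodes with $h_I>\rho$, and they are determined by $w$ alone. By Lemma 3, this failure has probability at most $CK\rho^{-3}\delta^2$.

A run at $\delta<s$ starts only after failure at $2\delta$, and it uses at most $\min\{T,CK\ell^2\delta^{-3}\}$ queries. The expected regret on $\mathcal E$ is therefore at most

$$\ell^C\Big(K+K\sum_{\delta=s/2,\,s/4,\dots}\min\{T\delta^2,K/\delta\}\Big)\le\ell^CT^{1/3}K^{5/3}.$$

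For the last step, split the sum at $\delta^3=K/T$ into two geometric series. ∎

**Proof of Lemma 5.** By (1), a near point is within latent distance $3h/8$ of $x$, and a far point is at latent distance at least $\rho h/16$. Adjacent grid points are within latent distance $1/T\le h/8$. So each piece initially has latent length in $[\rho h/16,h/2]$, and attaching the remainder adds at most $3h/8$. If there is no piece, then $h_I\in[\rho h/8,3h/8]$.

Since $h_I\le2h$, there are at most $32/\rho$ pieces. Each needs at most $K+1$ distance measurements, and one more ends the loop. Each distance measurement costs at most $Cr\ell/(sh)^2$ queries. ∎

**Proof of Lemma 6.** Every phase has $h\ge T^{-1/4}/2\ge8/T$. By Lemma 5 and induction, on $\mathcal E$ the new boxes in phase $h$ have latent sides in $[\rho h/16,h]$. Put $\alpha=D\ell h^2$.

*Elimination.* Suppose an active box contains a maximizer, as is true initially. By (3), a new box containing that maximizer has an $\alpha$-optimal vertex. At accuracy $\beta\ge\alpha$, this vertex is measured at most $\alpha+2\beta\le3\beta$ below the best. It is never dropped, so the supposition holds in the next phase too.

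Comparison with this vertex shows that every survivor at accuracy $\beta$ is $6\beta$-optimal. Hence every candidate measured at accuracy $\beta$ is $12\beta$-optimal, including at the first accuracy $D\ell$. One vertex therefore costs regret at most

$$\sum_\beta12\beta\,(1+C\ell/\beta^2)\le C\ell/h^2 .$$

Together with Lemma 5, this shows that each box active at the start of phase $h$ costs at most $\ell^CK/h^2$.

*Number of active boxes.* Let $Z_h$ be the set of latent points within supremum distance $h$ of a $6\alpha$-optimal point. The latent images of the boxes kept after phase $h$ lie in $Z_h$ and have disjoint interiors. Their number is therefore at most $|Z_h|(16/(\rho h))^D$.

Take $z\in Z_h$, and let $z'$ be a $6\alpha$-optimal point within distance $h$ of it. If $z_i\in[2h,1-2h]$, both $z'\pm he_i$ lie in $\mathcal X$. Taylor's theorem gives $h|\partial_ig(z')|\le6\alpha+\ell h^2/2$, and hence $|\partial_ig(z)|\le8D\ell h$.

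At a fixed $z$, the partial derivatives of $g$ are independent Gaussians with a fixed positive variance. Fubini's theorem yields

$$\mathbb E\big[|Z_h|\mathbf 1_{\mathcal E}\big]\le\int_{\mathcal X}\prod_{i=1}^D\big(\mathbf 1\{z_i\notin[2h,1-2h]\}+C\ell h\big)\,dz\le(C\ell h)^D .$$

So the expected number of active boxes on $\mathcal E$ is at most $(C\ell/\rho)^D\le\ell^C$ in every phase. ∎

**Proof of Theorem 7.** If $K>T$, the bound follows from $\mathbb ER_T\le CT$. Assume $K\le T$.

For $D\ge2$, the final phase has $K/(16T)\le h^4\le K/T$. By Lemma 6, zooming and committing cost at most $\ell^C(K/h^2+Th^2)\le\ell^C\sqrt{TK}$. Add Lemma 4 and (2).

For $D=1$, let $\delta=T^{-1/4}$ and define

$$H=\sum_{\text{nodes }I}h_I^2\,\mathbf 1\{\text{jump of }I\le2\delta\}.$$

Lemma 3 gives $\mathbb EH\le C\delta\sum_Ih_I\le CK\delta$. On $\mathcal E$, a terminal node containing a maximizer has $h_I^2\le H+T^{-2}$. By (3), the chosen endpoint is $(\delta/2+\ell(H+T^{-2}))$-optimal. Committing thus costs at most $C\ell KT\delta$ in expectation, while Split costs at most $CK\ell^3\delta^{-3}$. Add (2). ∎

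## Appendix C: Lower-Bound Proofs

We repeatedly use the chain rule for relative entropy. For one policy run on fixed objectives $f$ and $\tilde f$, the histories satisfy

$$\mathrm{KL}(P_f\|P_{\tilde f})=\frac1{2\sigma^2}\,\mathbb E_f\sum_t\big(f(x_t)-\tilde f(x_t)\big)^2.\tag{4}$$

The identity also holds up to a stopping time.

**Proof of Theorem 8.** Let $h\le1/2$ be the largest reciprocal of an integer such that $40Th^4<\sigma^2\log n$. Since $\log n\le T$, we have $h^2\ge c\sqrt{(\log n)/T}$.

Use the two level sets $\{0,h,\dots,1\}$ and $\{0,h/2,3h/2,\dots,1-h/2,1\}$. For each level set and each $k\le n$, let $w_1$ be the staircase using slot $k$ in every block, and leave the other coordinates unwarped. This gives $2n$ warps in $\mathcal W_{2n}$.

By (G2), with constant probability $g$ is within $1/(100D)$ of $-\|z-\frac12\mathbf 1\|_2^2$ in $C^2$. Fix such a $g$. Its Hessian has eigenvalues in $[-3,-1]$, and its maximizer $z^*$ lies in $[0.35,0.65]^D$. Therefore

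$$g(z^*)-g(z)\ge\tfrac12\|z-z^*\|_2^2,\qquad\|\nabla g(z)\|_2\le3\|z-z^*\|_2 .$$

One of the two level sets is at distance at least $h/4$ from $z_1^*$. Let $f_1,\dots,f_n$ be its objectives. Define $f_0$ by replacing $w_1$ on each block with that block's lower level. Then $|f_k(x)-f_0(x)|\le3h(\|w(x)-z^*\|_2+h)$, where $w$ is the warp of $f_k$. By (4),

$$\mathrm{KL}(P_{f_k}\|P_{f_0})\le9\sigma^{-2}h^2\big(2\,\mathbb E_{f_k}R_T+Th^2\big).$$

Let $G_k$ be the event that more than $T/2$ queries have their first coordinate in a slot numbered $k$. These events are disjoint. Under $f_k$, any other query has regret at least $h^2/32$, so $R_T\ge Th^2/64$ outside $G_k$.

Suppose the average of $\mathbb E_{f_k}R_T$ over $k$ were at most $Th^2/128$. The average of $P_{f_k}(G_k)$ would then be at least $1/2$, and Fano's inequality would give

$$\tfrac14\log n\le\tfrac12\log n-\log2\le10\sigma^{-2}Th^4 .$$

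This contradicts the choice of $h$. Averaging over $g$ and over the whole library gives regret at least $cTh^2$. ∎

**Proof of Lemma 9.** Rescale $\Phi$ to a bijection of $[0,1]$. It suffices to compare $Q$ with its image under $\Phi^{-1}$.

Under that image, given the earlier generations, the new points are independent. The relative position in an interval $J$ has density $p_q(\psi_J(t))\psi_J'(t)$, where $\psi_J$ is $\Phi|_J$ rescaled affinely to a bijection of $[0,1]$. Since $\int_0^1\psi_J'=1$, we have $|\log\psi_J'|\le\Omega_J$ almost everywhere. Hence both $|\psi_J'-1|$ and $|\psi_J(t)-t|$ are at most $2\Omega_J$.

The function $\sqrt{p_q}$ is bounded by $a_q^{-1/2}$ and is $2a_q^{-3/2}$-Lipschitz. Therefore

$$\int_0^1\Big(\sqrt{p_q(\psi_J)\psi_J'}-\sqrt{p_q}\Big)^2\le Cq^6\Omega_J^2 .$$

For a history in the support of $Q$, generation $q$ splits intervals of lengths in $[2^{-q},2^{2-q}]$, and at most three of them meet $W$. So $\sum_J\Omega_J^2\le C(\epsilon^22^{-q}+\kappa^2)$.

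The Hellinger affinity of two densities is the integral of their geometric mean, and it multiplies over independent coordinates. The conditional affinity of generation $q$ is thus at least $1-Cq^6(\epsilon^22^{-q}+\kappa^2)$. Integrating from the last generation to the first gives total affinity at least $1-C(\epsilon^2+\kappa^2\ell^7)$. Finally, total variation is at most $\sqrt{2(1-\text{affinity})}$. ∎

**Proof of Lemma 10.** Every step satisfies $v_i-v_{i-1}\le3/M$. Let $n_0=\lceil c_0M^2\rceil$ with $c_0\le1$. Let $H_i$ be the event that one of the first $n_0$ queries in block $i$ lies in slot $S_i$.

Condition on $v$, and flatten the objective on block $i$ to $v_{i-1}$. The history is then independent of $S_i$, so $H_i$ has probability at most $n_0/n\le2c_0$. By (4), up to the $n_0$-th query in that block, the relative entropy between the flattened and original experiments is at most $n_0(3/M)^2/(2\sigma^2)\le Cc_0$. Pinsker's inequality gives $\bar P(H_i\mid v)\le C\sqrt{c_0}$. Because $\lambda$ is independent of everything else, $\bar P(H_{i^*})\le C\sqrt{c_0}$.

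On every block that can be marked, the objective is at most $1/2+\eta+3/M\le2/3$. Outside $\mathsf{Search}$, at most $c_0M$ such blocks receive more than $n_0$ queries. Given $v$, $S$ and the history, each block is marked with probability at most $3/(2\eta M)$.

If $\mathsf{Miss}$ fails, then either $H_{i^*}$ holds or the marked block receives more than $n_0$ queries. Hence

$$\bar P(\mathsf{Search}^c\cap\mathsf{Miss}^c)\le C\sqrt{c_0}+\frac{3c_0}{2\eta},$$

which is at most $0.1$ for small $c_0$. ∎

**Proof of Theorem 11.** We choose constants in the following order. First take $\epsilon>0$ small, depending only on $\sigma$. Then take $\eta\le1/100$ small enough for both applications of Lemma 14 below. Then take $c_0$ from Lemma 10, and finally let $T$ be large. The constants in error terms $C\epsilon$ do not depend on these choices.

Every warp below has Lipschitz constant at most $Mn=M^3\le8T^{3/4}$. Each is built from $u\sim Q$ and uniform slots $S$, drawn independently of $g$. It therefore suffices to bound the regret averaged over $u$ and $S$. Fix a policy. By Lemma 10, one of two cases holds.

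*Case 1: $\bar P(\mathsf{Search})\ge0.45$.* Take $w=\mathrm{St}(u,S)$. Apply Lemma 14 with $g_*(z)=z$, the functionals $(g(0),g(1))$, and $B=(0,1)+[-\eta,\eta]^2$. This gives $\mathrm{Law}(g)\ge c\mu$.

Draw $g$ from $\mu$ and put $v_i=g(u_i)$. The oscillation of $\log g'$ on an interval $J$ is at most $2\epsilon|J|$. By Lemma 9, the law of $v$ is within $C\epsilon$ of its reference law.

Since $|g''|\le\epsilon$ and $u_i-u_{i-1}\le2/M$, we have $\|f-\mathrm{St}(v,S)\|_\infty\le\epsilon/M^2$. As $M^4\ge T$, (4) and Pinsker's inequality show that replacing $f$ by $\mathrm{St}(v,S)$ changes the law of the history by at most $C\epsilon$.

So $\mathsf{Search}$ has probability at least $0.45-C\epsilon\ge1/4$. Each query counted in that event has regret at least $(1-\epsilon)-(2/3+\epsilon)\ge1/4$. Regret is nonnegative, so under the original prior

$$\mathbb ER_T\ge c\,c_0^2M^3\ge cT^{3/4}.$$

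*Case 2: $\bar P(\mathsf{Miss})\ge0.45$.* Define $\iota(t)=t/2$ for $t\le1/2$ and $\iota(t)=(t+1)/2$ for $t>1/2$. Take $w=\mathrm{St}((\iota(u_i))_i,S)$. This warp crosses the entire latent interval $(1/4,3/4)$ in one slot.

Choose a smooth $g_*$ that equals $2z$ on $[0,1/4]$, equals $2z-1$ on $[3/4,1]$, and has $g_*(1/2)=2$. Let $\kappa=\ell^{-4}$. Apply Lemma 14 to

$$\Lambda g=\big(g(0),\ g(1),\ g(\tfrac14),\ g(\tfrac34)-g(\tfrac14),\ g'(\tfrac34)-g'(\tfrac14)\big),$$

$$B=\big((0,1,\tfrac12)+[-\eta,\eta]^3\big)\times[-\kappa^2/M,\kappa^2/M]\times[-\kappa,\kappa].$$

This gives $\mathrm{Law}(g)\ge c(\kappa^3/M)\mu$. Draw $g$ from $\mu$.

*The levels look like reference levels.* Let $W=[\frac12-\frac\kappa M,\frac12+\frac\kappa M]$. Let $\Phi$ equal $g\circ\iota$ outside the interior of $W$, and interpolate linearly on $W$. On each side of $W$, the derivative $\Phi'$ is $\epsilon$-Lipschitz and lies in $[1-\epsilon,1+\epsilon]$. At both ends of $W$, its outer limit is $g'(1/4)/2+O(\kappa)$. The increase of $\Phi$ over $W$ is

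$$g(\tfrac34)-g(\tfrac14)+\frac{\kappa}{2M}\big(g'(\tfrac14)+g'(\tfrac34)\big)+O(\kappa^2/M^2)=\frac\kappa M\big(g'(\tfrac14)+O(\kappa)\big).$$

So the slope on $W$ is also $g'(1/4)/2+O(\kappa)$. Lemma 9 therefore applies with parameters $C\epsilon$ and $C\kappa$.

Put $v_i=\Phi(u_i)$ and $\lambda=g(1/4)$. The triple $(g(0),g(1),\lambda)$ has exactly its reference law, and $\kappa\ell^{7/2}\to0$. Applying Lemma 9 conditionally on $g$ shows that the law of $(v,\lambda)$ is within $C\epsilon+o(1)$ of its reference law.

*The marked slot hides the peak.* The interval $\Phi(W)$ has length at most $3\kappa/M$. It contains $\lambda$, because its left end is below $g(1/4)$ and its right end is at least $\lambda-\kappa^2/M+\kappa/(2M)$.

Let $F$ be the event that no $v_i$ is within $3\kappa/M$ of $\lambda$. Then

$$\bar P(F^c)\le(M+1)\frac{3\kappa}{\eta M}=o(1).$$

On $F$, no $u_i$ lies in $W$. It follows that $v_i=g(\iota(u_i))$ for all $i$, and that $w$ crosses $(1/4,3/4)$ in the marked slot. Outside that slot, $|f-\mathrm{St}(v,S)|\le\epsilon/M^2$.

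*The policy misses the peak.* The probability of never querying a given slot does not depend on the objective inside it. So for fixed $(g,u,S)$ in $F$, (4) shows that the probabilities of $\mathsf{Miss}$ under $f$ and under $\mathrm{St}(v,S)$ differ by at most $C\epsilon$. Consequently $\mathsf{Miss}\cap F$ has probability at least $0.45-C\epsilon-o(1)\ge1/4$.

On this event every query has value at most $1+\epsilon$, whereas $\max f\ge2-\epsilon$. Thus $R_T\ge T/2$, and under the original prior

$$\mathbb ER_T\ge c\,\frac{\kappa^3}{M}\,T\ge c\,T^{3/4}\ell^{-12}.\qquad∎$$
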